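\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Factor Graph Neural Networks of Square-Root Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A factor graph neural network (FGNN) can reproduce Max-Product Belief Propagation exactly. The known constructions decompose each potential into rank-1 tensors. For almost every potential on $d$ variables with $q$ states, they use at least $q^d/(dq)$ neurons, nearly one for each entry of the table. We show that $q^{d/2+O(\sqrt d)}$ neurons suffice for every real table, when the table is stored in the weights or in the edge features. The simulation is exact on all real messages and needs no assumption on rank, sparsity or precision. We also show that almost every table requires $q^{d/2}/\sqrt{d+3}$ neurons at any depth. Hence the worst-case size of an FGNN for Max-Product is $q^{(1/2+o(1))d}$.
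\end{abstract}

\section{Introduction}

A common way to justify a neural architecture is to show that it can run a classical algorithm. \citet{zhang2019} did this for the factor graph neural network (FGNN), which passes learned messages between the variables and the factors of a factor graph. Their main theorem says that an FGNN can parameterize Max-Product Belief Propagation exactly, whatever the higher order potentials are.

The network in that theorem is large. A factor on $d$ variables with $q$ states has a table of $N=q^d$ entries, and the construction gives each entry its own neurons. It can be made smaller when the table is a maximum of few rank-1 tensors, but almost every table needs $N/(dq)$ of them. On the other hand, a network with $S$ neurons can have about $S^2$ weights, so $\sqrt N$ neurons leave enough room to store the table. The difficulty is in using it. A Max-Product update maximizes over all the entries, and so small a network has far fewer nonlinear units than there are candidates to compare.

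In this paper we show that $N^{1/2+o(1)}$ neurons are nevertheless enough, and that the exponent $1/2$ is optimal. The architecture is unchanged, with ReLU networks and max aggregation. When the tables are built into the weights, one FGNN layer performs one iteration. When they are supplied through the edge features, a single network serves all tables and uses $(dq)^{O(1)}$ layers per iteration. The original construction supplies the table as a factor feature to a fixed network, and we show that this choice by itself forces $N$ neurons.

The result concerns the number of neurons as $d$ grows. It does not give a faster inference algorithm, since there are still $N^{1+o(1)}$ weights. These weights can be very large, and we use exact real arithmetic throughout.

\section{Background}

\subsection{Graphical Models and Max-Product Inference}

Let $(\mathcal V,\mathcal C,\mathcal E)$ be a factor graph whose variables take $q\ge2$ states. Each factor $c$ has a scope $s(c)$ of at most $d$ variables, where $d\geq 2$, and each variable lies in at least one and at most $\Delta$ scopes. The model is given by real log-potentials $\theta_i(x_i)$ and $\theta_c(\mathbf x_c)$. We call $\theta_c$ the \emph{table} of $c$. Max-Product starts from $m_{c\to i}=0$ and $b_i=\theta_i$, and repeats the updates
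\begin{equation}\label{eq:bp}
\begin{gathered}
n_{i\to c}\leftarrow b_i-\kappa\, m_{c\to i},\qquad
m_{c\to i}(a)\leftarrow\max_{\mathbf x_c:\,x_i=a}\Big[\theta_c(\mathbf x_c)+\sum_{j\in s(c)\setminus\{i\}}n_{j\to c}(x_j)\Big],\\
b_i\leftarrow\theta_i+\sum_{c:\,i\in s(c)}m_{c\to i}.
\end{gathered}
\end{equation}
The usual algorithm has $\kappa=1$, and the update written in \citep{zhang2019} has $\kappa=0$. Our results hold for both.

\subsection{Related Works}

The journal version of the FGNN paper \citep{zhang2023} adds a low rank form of Sum-Product. Its simulation of Max-Product still uses a decomposition into rank-1 tensors. These two papers are the closest to ours, and their networks remain the smaller ones for tables of low rank. Other neural versions of belief propagation \citep{kuck2020,satorras2021} build the classical update into the architecture.

A factor update is a piecewise linear function, so results on exact ReLU representation also apply. A tree of pairwise maxima takes $O(N)$ neurons \citep{arora2018}, and the general bounds of \citep{chen2022} are at least linear in the number of pieces. The depth can now be reduced to two hidden layers \citep{brunck2026}. Recently \citet{kolman2026} showed how to turn a Boolean circuit that optimizes over an integral polytope into an exact ReLU network for its support function, with polynomial overhead. They report independent proofs by Barez and by Black, Hertrich, Kober, Loho and Stargalla. An arbitrary real table has no such Boolean description, but we use their method in our last step. Exponential lower bounds by counting, with an unspecified exponent, appear in \citep{black2026}. Square-root savings are classical for threshold circuits on Boolean inputs \citep{lupanov1973} and for nonscalar multiplications in polynomial evaluation \citep{paterson1973}. They are also known for ReLU networks with one real input \citep{daubechies2022}.

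We borrow several tools. The layout of our weight matrices uses Behrend's spheres \citep{behrend1946}, as in constructions of graphs made of large induced matchings \citep{ruzsa1978,alon2013}. Replacing a max-plus product by an ordinary product of exponentials goes back to \citet{yuval1976}. Our search through nested random samples follows the sampling method for point location and spanning trees \citep{clarkson1988,meiser1993,karger1995}. The bound on the number of scales is a form of a lemma of Goemans \citep{radzik1998}. Medians of shifted copies are used to remove discontinuities in \citep{lu2021}.

\section{Factor Graph Neural Networks of Square-Root Size}

We first recall the architecture and define its size. We then build a small ReLU network for one factor update and place it inside an FGNN layer.

\subsection{Factor Graph Neural Network}

An FGNN has variable features $\mathbf f_i$, factor features $\mathbf g_c$ and fixed edge features $\mathbf t_{ci}$. A layer applies a Variable-to-Factor (VF) module and then a Factor-to-Variable (FV) module:
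\[
\mathbf g_c\leftarrow\max_{i\in s(c)}\Qcal_{\rm VF}(\mathbf t_{ci})\,\Mcal_{\rm VF}([\mathbf g_c,\mathbf f_i]),\qquad
\mathbf f_i\leftarrow\max_{c:\,i\in s(c)}\Qcal_{\rm FV}(\mathbf t_{ci})\,\Mcal_{\rm FV}([\mathbf g_c,\mathbf f_i]).
\]
Here $\Mcal$ is a ReLU network, $\Qcal$ returns a weight matrix, and maxima are taken coordinatewise. A linear layer is applied to the variable features at the end.

The \emph{size} of a module is the number of input, hidden and output neurons of $\Mcal$, plus the dimension of the new feature. The size of an FGNN is the total over its distinct modules and its final layer. Entries of $\Qcal(\mathbf t_{ci})$ are weights and are not counted as neurons. In our constructions $\Qcal$ is affine, so it has no hidden units.

An FGNN \emph{executes} $k$ iterations on a factor graph with given tables if, for all real $\theta_i$, it maps the variable features $[\theta_i,0,\dots,0]$ to the beliefs $b_i$ after $k$ rounds of \eqref{eq:bp}. The edge features and the initial factor features must not depend on the $\theta_i$.

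\subsection{FGNN for Max-Product Belief Propagation}

Fix a table $\theta$ of order $d$, and put $N=q^d$ and $D=dq$. We identify assignments with their one-hot encodings, which form a set $X\subset\{0,1\}^D$. The function that we need is
\[
F_\theta(b)=\max_{x\in X}\ell_x(b),\qquad \ell_x(b)=\theta(x)+\ip xb,\qquad b\in\R^D.
\]
We write $\poly$ for $D^{O(1)}$. All implied constants in our final bounds are absolute. An integer is \emph{short} if it has $\poly$ bits. A network is \emph{small} if it has depth $\poly$ and size at most
\[
\sqrt N\;2^{O(\sqrt{\log N})}\,\poly\;\le\;q^{d/2+O(\sqrt d)}.
\]
Combining $\poly$ small networks gives a small network.

The proof has four steps. We first show how about $\sqrt N$ neurons can multiply a long vector by any one of $N$ stored constants. This lets us search the whole table with one matrix-vector product. A sequence of such searches then reduces $F_\theta(b)$ to a linear maximization over integer points. Finally we carry out that maximization with ReLU units. The proofs of all statements are in the supplementary file.

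\paragraph{Stored Constants}
It is convenient to allow discontinuous nodes at first. A \emph{program} is a feed-forward circuit with real and binary inputs, made of \emph{tests} $y\mapsto\mathbf 1[y>0]$ and \emph{gates} $(\sigma,y)\mapsto\sigma y$. Here $\sigma$ is an input bit or the result of a test. Each argument $y$, and each output, is an affine function of the inputs and of earlier nodes, with arbitrary real coefficients. The size counts tests, gates, inputs and outputs.

\begin{proposition}\label{prop:batch}
For any $n\ge2$ and any reals $(c_{jk})_{j,k=1}^n$, there is a program of size $n\,2^{O(\sqrt{\log n})}$ and depth $O(\log n)$ that takes $j,k$ in binary and $v\in\R^n$, and returns the vector $c_{jk}v$.
\end{proposition}

Treating the coordinates of $v$ separately would take about $n^2$ nodes. We instead let the coordinates share a single weight matrix.

\paragraph{Searching the Table}
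Write $x=x'+x''$, where the \emph{row} $x'$ keeps the first $\lceil d/2\rceil$ one-hot blocks and the \emph{column} $x''$ keeps the others. There are at most $\sqrt{qN}$ rows and at most that many columns. A \emph{rectangle} is the product of a set of rows and a set of columns.

A \emph{dictionary} is a fixed list of at most $N\cdot\poly$ reals. A \emph{query} is a bit string that specifies a rectangle, $\poly$ dictionary entries, and numbers $u(x')$ and $v(x'')$ for all rows and columns. Each of these numbers is given as a combination of the specified entries with short integer coefficients.

\begin{proposition}\label{prop:search}
Fix $\theta$, a set $Y\subseteq X$, a dictionary and $L\le\poly$. There is a small program that takes a query and lists the points $x\in Y$ in its rectangle with
\[
\theta(x)+u(x')+v(x'')>0,
\]
stopping if $L$ points have been found.
\end{proposition}

\paragraph{Reduction to Integer Points}
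The real vector $b$ cannot be used as a query. Nor can we round it to $\poly$ bits, because the entries of $\theta$ may differ on exponentially many scales. We round the gaps between certain scores $\ell_x(b)$ instead, each at its own scale. This eliminates all assignments except a set on which $\theta$ is affine.

Consider sets $P_\sigma\subset\Z^m$ that contain $0$ and have short coordinates, where $m\le\poly$ and $\sigma$ ranges over some strings of $\poly$ bits. We call this family \emph{searchable} if, for each polynomial bound on the bit length of $w\in\Z^m$, a small program maps $(\sigma,w)$ to a maximizer of $\ip zw$ over $z\in P_\sigma$.

\begin{proposition}\label{prop:locate}
For every table $\theta$ and bounded set $\mathcal B\subset\R^D$, there are a searchable family and $2D+1$ small ReLU networks with the following property. For each $b\in\mathcal B$, at least $D+1$ of the networks output a real $\nu$, an index $\sigma$ and a vector $r\in[-1,1]^m$ such that
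\[
F_\theta(b)=\nu+\max_{z\in P_\sigma}\ip zr .
\]
\end{proposition}

The remaining maximum is the support function of an integral polytope. The next statement adapts \citep{kolman2026} and the two concurrent works described there, using the decomposition of \citet{frank1987}. We claim no novelty for its method. We include a proof because our optimizer is not a Boolean circuit, and because the overhead must be linear in its size.

\begin{proposition}\label{prop:support}
For every searchable family, a small ReLU network maps each index $\sigma$ and each $r\in[-1,1]^m$ to $\max_{z\in P_\sigma}\ip zr$.
\end{proposition}

Taking a median of the $2D+1$ results computes $F_\theta$ on $\mathcal B$, and clipping the input removes the restriction to a bounded set.

\begin{theorem}\label{thm:factor}
For every real table $\theta$, a ReLU network of size $q^{d/2+O(\sqrt d)}$ and depth $(dq)^{O(1)}$ computes $F_\theta$ exactly on all of $\R^{dq}$.
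\end{theorem}

Every entry of a message $m_{c\to i}$ is a value of $F_{\theta_c}$. The rest of \eqref{eq:bp} consists of routing and summation, which we handle as in \citep{zhang2019}. This gives our main result.

\begin{corollary}\label{cor:main}
Max-Product can be executed exactly by an FGNN in each of the following two ways.
\begin{enumerate}
\item[(a)] Fix any $T$ tables of order at most $d$, and let $d'=d+\lceil\log_qT\rceil$. There is one FGNN layer of size
\[
q^{d'/2+O(\sqrt{d'})}+O(\Delta q)
\]
such that, for every $k$, applying it $k$ times and then a linear layer executes $k$ iterations on every factor graph that uses these tables.
\item[(b)] There is a block of $(dq)^{O(1)}$ FGNN layers, independent of the tables, of size
\[
q^{d/2+O(\sqrt d)}+\Delta(dq)^{O(1)}
\]
such that, for every $k$, applying it $k$ times and then a linear layer executes $k$ iterations on every factor graph with arbitrary tables. Here $\mathbf t_{ci}$ contains an encoding of $\theta_c$ by $q^{d+O(\sqrt d)}$ reals.
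\end{enumerate}
\end{corollary}

\section{Optimality}

We now compare Corollary~\ref{cor:main} with all other FGNNs and with the earlier constructions. A graph with one factor is enough for this, and the argument is a dimension count.

\begin{proposition}\label{prop:lower}
Consider the factor graph with $d$ variables and a single factor $\theta\in\R^{q^d}$.
\begin{enumerate}
\item[(a)] For Lebesgue-almost every $\theta$, every FGNN that executes one iteration has size at least $q^{d/2}/\sqrt{d+3}$. Its depth, weights, maps $\Qcal$, edge features and factor feature may all depend on $\theta$.
\item[(b)] If one FGNN executes one iteration for all $\theta$, and only the factor feature depends on $\theta$, then this feature has dimension at least $q^d$.
\item[(c)] For almost every $\theta$, a decomposition $\theta(x)=\max_{z\le R}\sum_i\theta_{iz}(x_i)$ into rank-1 terms has $R\ge q^d/(dq)$.
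\end{enumerate}
\end{proposition}

By (a), the exponent $1/2$ cannot be lowered in either part of Corollary~\ref{cor:main}. By (b), no saving is possible while the table enters only as a factor feature. The constructions of \citep{zhang2019,zhang2023} keep a feature coordinate for each rank-1 term, so by (c) they have size at least $q^d/(dq)$ for almost every table, wherever it is stored.

\section{Conclusion}

Exact Max-Product on factors of order $d$ needs $q^{(1/2+o(1))d}$ FGNN neurons in the worst case, which is about the square root of what tensor decomposition gives. A factor $q^{O(\sqrt d)}$ remains between our two bounds. We do not know whether the same size can be reached at constant depth or with weights of moderate magnitude.

\newpage
\appendix
\begin{center}\Large\textbf{Supplementary File}\end{center}

\section{Proof of propositions}

We begin with some facts about programs. Boolean gates are tests, so a polynomial-time algorithm on $\poly$ bits is a program of size $\poly$. Sorting $\poly$ reals, or multiplying a real by a short integer given in binary, also takes $\poly$ nodes. Hermite normal forms and their unimodular transformations are computable in polynomial time \citep{kannan1979}. Hence so are lattice bases, lattice membership and integer solutions of linear systems.

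In a ReLU network, the maximum, minimum or median of $\poly$ numbers takes $\poly$ neurons. We allow connections that skip layers. They can be removed by carrying a value $y$ as $\relu(y)-\relu(-y)$, which multiplies the size by $O(\text{depth})$ and so preserves smallness.

\begin{lemma}\label{lem:compile}
The test arguments of a program belong to a finite family of affine functions of its real inputs. Suppose that these inputs are bounded, and give each test a margin $\mu>0$. Then a ReLU network of proportional size and depth agrees with the program whenever no test has its argument in $(0,\mu)$.
\end{lemma}
\begin{proof}
Once the input bits and test results are fixed, every node is affine in the real inputs. This proves the first claim and bounds all values by some $U$. Replace each test by $\relu(y/\mu)-\relu(y/\mu-1)$, and each gate by $\relu(y-U(1-\sigma))-\relu(-y-U(1-\sigma))$.
\end{proof}

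A test whose argument is determined by bits takes finitely many values. With a small enough margin it never causes an error.

\subsection{Stored constants and search}

\begin{lemma}\label{lem:sphere}
For each $n\ge2$ there are an integer $n^*=n\,2^{O(\sqrt{\log n})}$, elements $p_1,\dots,p_n\in\Z_{n^*}$ and $n$-element sets $B_1,\dots,B_n\subseteq\Z_{n^*}$ such that
\[
p_j+u=p_{j'}+u'\ \text{ with }u,u'\in B_j\quad\Longrightarrow\quad j=j'\text{ and }u=u'.
\]
\end{lemma}
\begin{proof}
Let $h=\lceil\sqrt{\log_2n}\rceil+2$ and $C=\lceil(hn)^{1/(h-2)}\rceil$. Inner products on the grid $\{0,\dots,C-1\}^h$ take at most $hC^2$ values, and $C^h/(hC^2)\ge n$. So the grid contains $n$ distinct points $p_j$ of equal length. For each $j$ it also contains an $n$-element set $B_j$ on which $\ip{p_j}{\cdot}$ is constant. If $p_{j'}=p_j+u-u'$ with $u,u'\in B_j$, then $\|p_{j'}\|^2=\|p_j\|^2+\|u-u'\|^2$. Hence $u=u'$ and $j=j'$.

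Now read grid points as numbers in base $2C$. Adding two of them causes no carry, so we may take $n^*=(2C)^h\le4^h(hn)^{1+2/(h-2)}$.
\end{proof}

We use the lemma twice, first to select $k$ and then to select $j$.

\begin{proof}[Proof of Proposition~\ref{prop:batch}]
For each $j$, define a circulant matrix $A_j$ of order $n^*$ by
\[
(A_jw)(s)=\sum_{k'=1}^nc_{jk'}\,w(s-p_{k'}).
\]
If $w$ is supported on $B_k$, Lemma~\ref{lem:sphere} gives $(A_jw)(p_k+u)=c_{jk}w(u)$ for all $u\in B_k$. So we obtain $c_{jk}v$ by placing $v$ on $B_k$, applying $A_j$ and reading the positions $p_k+B_k$.

We have $A_j=\Phi^{-1}E_j\Phi$, where $\Phi$ is the Fourier matrix and $E_j$ is diagonal. Representing complex numbers by pairs of reals, $\Phi$ and $\Phi^{-1}$ are fixed linear maps. It remains to apply $E_j$.

Use Lemma~\ref{lem:sphere} with $n^*$ in place of $n$, obtaining $p'_j$ and $B'_j$ in $\Z_{n^{**}}$. Index the diagonal of $E_j$ by $B'_j$. Define a matrix $W$ of order $n^{**}$ by
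\[
W[p'_j+u,\,u]=E_j[u]\qquad(j\le n,\ u\in B'_j),
\]
with zeros elsewhere. These positions are distinct because the $p'_j$ are distinct. By the lemma, the submatrix with rows $p'_j+B'_j$ and columns $B'_j$ is exactly $E_j$. So we apply $E_j$ by placing a vector on $B'_j$, applying the fixed map $W$ and reading $p'_j+B'_j$.

Each placing or reading step is a permutation of at most $n^{**}$ wires, padded with zeros, that depends only on $j$ or only on $k$. A fixed network of $O(n^{**}\log n^{**})$ two-way switches, of depth $O(\log n^{**})$, realizes all permutations \citep{waksman1968}. Each switch takes $O(1)$ nodes, and its setting is a linear function of the one-hot encodings of $j$ and $k$. These encodings take $2n$ tests. Finally, $n^{**}\log n^{**}=n\,2^{O(\sqrt{\log n})}$.
\end{proof}

Taking $v$ constant shows that a small program can look up an entry of a dictionary.

\begin{proof}[Proof of Proposition~\ref{prop:search}]
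There are finitely many queries. So we can fix $\beta>0$ such that every positive value of $\theta(x)+u(x')+v(x'')$ exceeds $(\ln N)/\beta$. The rectangle then contains a solution if and only if
\begin{equation}\label{eq:bilinear}
\sum_{x',x''}e^{\beta u(x')}\;\Big(\mathbf 1[x\in Y]\,e^{\beta\theta(x)}\Big)\;e^{\beta v(x'')}>N,
\end{equation}
where the sum is over the rectangle. Indeed, a solution contributes more than $N$, and any other point contributes at most $1$.

Store the constants $\exp(\pm\beta2^lt)$, for all dictionary entries $t$ and all bit positions $l$ of the short coefficients. There are $N\cdot\poly$ of them, so Proposition~\ref{prop:batch} applies with some $n=\sqrt N\,\poly$ that is at least $\sqrt{qN}$.

Start with the indicator vector of the columns of the rectangle. Go through the entries $t$ specified by the query, the positions $l$ and the two signs. Each time, multiply the whole vector by $\exp(\pm\beta2^lt)$. Keep the product in the columns whose coefficient of $t$ has this sign and has bit $l$ set, and keep the old value in the other columns. After $\poly$ steps the vector holds $e^{\beta v(x'')}$ on the chosen columns and zero elsewhere. Apply the fixed matrix in parentheses in \eqref{eq:bilinear}. Then scale and mask the rows in the same way, sum, and test. This is a small program.

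To list solutions, halve the rows and then the columns recursively, giving a binary tree of depth $O(\log N)$. Search it depth first, entering only subrectangles that contain a solution. This uses $O(L\log N)$ tests of the form \eqref{eq:bilinear}. The row and column masks for each test are computed in parallel, with $\poly$ nodes for each row and column.
\end{proof}

\subsection{Reduction to integer points}

We first set up coordinates in which a difference of scores splits into a row part and a column part, both with integer coefficients.

A \emph{generator} is an affine function on $\R^D$ that is either a coordinate or a difference $\ell_x-\ell_y$ with $x\ne y$. It is named by $\poly$ bits, a small program can evaluate it, and its gradient is a nonzero vector in $\{0,\pm1\}^D$. Let $g_1,\dots,g_e$ be generators with gradients $a_1,\dots,a_e$, and put $\Lcal_i=\Z a_1+\dots+\Z a_i$. They form a \emph{chain} if
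\[
0=\Lcal_0\subsetneq\Lcal_1\subsetneq\dots\subsetneq\Lcal_e=\Z^D.
\]

\begin{lemma}\label{lem:digits}
Every chain has length $e\le m:=D^2$. Given a chain and $z\in\{0,\pm1\}^D$, one can compute in polynomial time a vector $\delta(z)\in\Z^e$ with $z=\sum_i\delta_i(z)a_i$. Moreover, $z-z'\in\Lcal_i$ if and only if $\delta(z)$ and $\delta(z')$ agree after position $i$.
\end{lemma}
\begin{proof}
The group $\Lcal_i/\Lcal_{i-1}$ is cyclic, generated by $a_i$. Let $o_i$ be its order. There are exactly $D$ steps with $o_i=\infty$. Each raises the rank and multiplies the covolume by at most $\|a_i\|_2\le\sqrt D$. Every other step divides the covolume by $o_i\ge2$. The covolume starts and ends at $1$, so the product of the finite $o_i$ is at most $D^{D/2}$. Hence $e\le D+\frac D2\log_2D\le D^2$.

Working down from $i=e$, each $z$ has a unique expansion $\sum_i\delta_ia_i$ with integers $\delta_i$ such that $0\le\delta_i<o_i$ whenever $o_i$ is finite. If two such expansions last differ at position $i$, their difference lies in $\Lcal_i\setminus\Lcal_{i-1}$. This proves the last claim. The $a_i$ with $o_i=\infty$ are linearly independent, so Cramer's rule shows that their digits are short as well. To compute $\delta_i$, write $z-\sum_{l>i}\delta_la_l$ as an integer combination of $a_1,\dots,a_i$, and reduce the last coefficient modulo $o_i$ if $o_i$ is finite.
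\end{proof}

A \emph{frame} is a chain together with a point $y\in X$. Given a frame, put
\[
\alpha(x)=\delta(x'-y)-\delta(-x'').
\]
Then $\sum_i\alpha_i(x)a_i=x-y$ and $\alpha(y)=0$. For $x\ne y$, the \emph{level} $\iota(x)$ is the least $i$ with $x-y\in\Lcal_i$. By Lemma~\ref{lem:digits}, it is also the last position at which $\alpha(x)$ is nonzero. Fix a short integer $H\ge1$ with $\|\alpha(x)\|_1\le H$ for all frames and all $x$. Comparing gradients and constant terms gives
\begin{equation}\label{eq:expand}
\ell_x-\ell_y=\gamma_x+\sum_i\alpha_i(x)\,g_i,\qquad
\gamma_x=\theta(x)-\theta(y)-\sum_i\alpha_i(x)\,g_i(0).
\end{equation}
The number $\gamma_x$ lies in the finite set $\Gamma$ of integer combinations of the $N$ table entries with coefficients of modulus at most $H+1$.

Next we describe the rounding. The \emph{marks} are the numbers $2^{\lfloor\log_2|\gamma|\rfloor}$ for $\gamma\in\Gamma\setminus\{0\}$, the number $0$, and one top mark. The top mark exceeds the other marks, and it exceeds the modulus of every generator at every point within $\ell_\infty$-distance $1$ of $\mathcal B$.

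There are at most $N\cdot\poly$ marks. To see this, pick one $\gamma>0$ for each even exponent that occurs, and suppose that $n$ numbers are picked. Each is more than twice the next smaller one, so their $2^n$ subset sums are distinct. These sums are integer combinations of table entries with coefficients of modulus at most $n(H+1)$. Thus $2^n\le(2n(H+1)+1)^N$, which gives $n=O(N\log(NH))$. Odd exponents are treated in the same way.

Put
\[
J=\lceil\log_2N\rceil+2,\qquad \epsilon_j=4^{-j},\qquad\epsilon=\epsilon_J.
\]
Let $\rho$ be the largest power of two with $\rho\le\epsilon/(520mH^2)$, and put $\chi=2m\rho$, so that $65H^2\chi\le\epsilon/4$. Both $1/\epsilon$ and $1/\rho$ are short integers. Our dictionary consists of the table entries and the numbers $\epsilon\rho^{2m}\omega/2$ for all marks $\omega$.

\begin{lemma}\label{lem:round}
There is a small program that takes $e\le m$ reals with $0<|s_1|\le\dots\le|s_e|$ below the top mark, and outputs bits that describe numbers $\hat s_i$ with $0<|\hat s_1|\le\dots\le|\hat s_e|$. Each $\hat s_i$ is a short integer times $\rho^{2m}$ times a mark, and the following hold.
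\begin{enumerate}
\item[(i)] For $l\le i$, the numbers $s_l/|s_i|$ and $\hat s_l/|\hat s_i|$ differ by at most $\chi$.
\item[(ii)] Let $\gamma\in\Gamma$, and let $\alpha$ vanish after position $i$, with $\|\alpha\|_1\le H$. After clipping to $[-1,1]$, the numbers $(\gamma+\ip\alpha s)/|s_i|$ and $(\gamma+\ip\alpha{\hat s})/|\hat s_i|$ differ by at most $\epsilon/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Merge $|s_e|,\dots,|s_1|$ into the decreasing list of marks. A \emph{link} is a pair of consecutive entries. Its ratio $t\in[0,1]$ is the later entry divided by the earlier one, and the link is \emph{steep} if $t<\rho$. A \emph{run} consists of the links between two consecutive marks. In each run, call the last steep link \emph{free}, or the last link if none is steep. Exactly $e$ links are not free.

Give each non-free link a new ratio $\hat t$ as follows. Let $t^*=\max(t,\rho)$. Before the free link of the run, round $t^*$ up to a multiple of $\rho^2$. After it, round $1/t^*$ down to a multiple of $\rho^2$ and invert. In both cases
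\[
t^*\le\hat t\le\min\{1,(1+\rho)t^*\},
\]
and $\hat t=\rho$ for a steep link. Keep the marks fixed, and use the new ratios to define the $|\hat s_i|$, working from both ends of each run towards its free link. Give $\hat s_i$ the sign of $s_i$.

The link that ends at $0$ is free. So each $|\hat s_i|$ is a positive mark times at most $m$ factors, each a multiple of $\rho^2$ in $[\rho,1/\rho]$. This is the required form. The program finds the marks adjacent to each $|s_i|$ by binary search with lookups. It finds each rounded ratio by binary search, comparing short integer multiples of the two entries of the link.

In a run with positive ends, the product of the ratios is unchanged, so the ratio of the free link does not increase. Thus the order of the list is preserved, and every steep link has new ratio at most $\rho$. Now take two positive entries $w,w'$, with $w$ earlier. If a steep link lies between them, then $w'/w$ and $\hat w'/\hat w$ both lie in $[0,\rho]$. Otherwise, every free link between them belongs to a run with no steep link. So their ratio changes by a factor between $(1+\rho)^{-m}$ and $(1+\rho)^m$. In either case
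\begin{equation}\label{eq:ratio}
|\hat w'/\hat w-w'/w|\le2m\rho=\chi .
\end{equation}
This proves (i).

In (ii), the terms involving $\alpha$ have modulus at most $H$ and differ by at most $H\chi$. This settles the case $\gamma=0$. Otherwise let $\omega=2^{\lfloor\log_2|\gamma|\rfloor}$, so that $\omega\le|\gamma|<2\omega$. If $\omega$ comes after $|s_i|$ in the list, the terms involving $\gamma$ differ by at most $2\chi$, by \eqref{eq:ratio}. If it comes before, then $t=|s_i|/\omega$ and $\hat t=|\hat s_i|/\omega$ differ by at most $\chi\le1/(8H)$, and there are two cases.
\begin{itemize}
\item If $t\le1/(4H)$, both terms involving $\gamma$ have modulus at least $2H$. Both numbers are then clipped to the sign of $\gamma$.
\item If $t>1/(4H)$, then $\hat t\ge1/(8H)$. The terms involving $\gamma$ differ by at most $2\chi/(t\hat t)\le64H^2\chi$.
\end{itemize}
So the clipped numbers always differ by at most $65H^2\chi\le\epsilon/4$.
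\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:locate}]
Let $\gamma_*$ be the least of $1$ and the positive elements of $\Gamma$. Put $M=8H/\epsilon$, choose $\tau_0>0$ with $2HM^m\tau_0<\gamma_*$, and put $\eta=\epsilon\tau_0/(2d)$. We first describe a program that receives $b\in\mathcal B$ and a point $\tilde b$ with $\|\tilde b-b\|_\infty\le\eta$ at which no generator vanishes. Its tests will depend only on $\tilde b$.

For a frame, write $s_i=g_i(\tilde b)$ and $G_x=\ell_x(\tilde b)-\ell_y(\tilde b)$. By \eqref{eq:expand}, $G_x=\gamma_x+\ip{\alpha(x)}s$. For any $\hat s$ of the form in Lemma~\ref{lem:round} and any $j<J$, define
\[
\hat G_x=\gamma_x+\ip{\alpha(x)}{\hat s},\qquad
K=\big\{x\ne y:\ \hat G_x>-\tfrac12\epsilon_j|\hat s_{\iota(x)}|\big\}.
\]

\emph{Step 1: nested samples.}
The index $j$, the frame and $\hat s$ together are described by some number $L\le\poly$ of bits, and they determine $K$. Let $X_J=X$, and obtain $X_j$ from $X_{j+1}$ by keeping each point independently with probability $1/2$. Then $X_0\neq\emptyset$ with probability at most $1/4$. For each description, the probability that $K\cap X_j=\emptyset$ while $|K\cap X_{j+1}|>L+2$ is at most $2^{-L-2}$. By a union bound we can fix the sets, independently of the input, so that $X_0=\emptyset$ and every description satisfies
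\begin{equation}\label{eq:net}
K\cap X_j=\emptyset\quad\Longrightarrow\quad|K\cap X_{j+1}|\le L+2 .
\end{equation}

\emph{Step 2: listing the competitors.}
Call a frame \emph{$j$-good} if $|s_1|\le\dots\le|s_e|$ and
\[
G_x\le-\epsilon_j|s_{\iota(x)}|\qquad\text{for all }x\in X_j\setminus\{y\}.
\]
Any $y$, with the coordinates sorted by modulus at $\tilde b$, gives a $0$-good frame.

Suppose that we have a $j$-good frame with $j<J$, and compute $\hat s$ by Lemma~\ref{lem:round}. Part (ii) of the lemma shows that $K\cap X_j=\emptyset$, and that
\begin{equation}\label{eq:outside}
G_x\le-\epsilon_{j+1}|s_{\iota(x)}|\qquad\text{for all }x\notin K\cup\{y\}.
\end{equation}
Since $|\hat s_i|$ is nondecreasing, $x\in K$ if and only if $\hat G_x+\frac12\epsilon_j|\hat s_i|>0$ for some $i$ with $\alpha_i(x)\ne0$. The condition $\alpha_i(x)\ne0$ says that the binary codes of $\delta_i(x'-y)$ and $\delta_i(-x'')$ differ in some bit. It therefore defines a union of $\poly$ rectangles. Also $\hat G_x+\frac12\epsilon_j|\hat s_i|=\theta(x)+u(x')+v(x'')$, where
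\begin{align*}
u(x')&=-\theta(y)+\tfrac12\epsilon_j|\hat s_i|+\sum_l\delta_l(x'-y)\,\big(\hat s_l-g_l(0)\big),\\
v(x'')&=-\sum_l\delta_l(-x'')\,\big(\hat s_l-g_l(0)\big).
\end{align*}
These are short integer combinations of $O(m)$ dictionary entries. The coefficients and masks are computed in parallel, with $\poly$ nodes for each row and column. By \eqref{eq:net} and Proposition~\ref{prop:search} with $Y=X_{j+1}$, a small program lists all of $K\cap X_{j+1}$.

\emph{Step 3: updating the frame.}
Let $Z=(K\cap X_{j+1})\cup\{y\}$, and let $y^+$ maximize $\ell_x(\tilde b)$ over $Z$. Add the generators $\ell_x-\ell_{y^+}$, for $x\in Z\setminus\{y^+\}$, to those of the old chain. Sort them all by modulus at $\tilde b$. Delete each generator whose gradient lies in the lattice generated by the earlier gradients. The result is a chain. For every threshold, the deletions leave unchanged the lattice that comes from the generators of modulus at most that threshold.

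We claim that this chain and $y^+$ form a $(j+1)$-good frame. Take $x\in X_{j+1}\setminus\{y^+\}$, and put $t=\ell_{y^+}(\tilde b)-\ell_x(\tilde b)$. It suffices to write $x-y^+$ as an integer combination of gradients of generators in the enlarged list with modulus at most $t/\epsilon_{j+1}$. If $x\in Z$, the generator $\ell_x-\ell_{y^+}$ does this. Otherwise \eqref{eq:outside} gives
\[
t=G_{y^+}-G_x\ge G_{y^+}+\epsilon_{j+1}|s_{\iota(x)}|,\qquad G_{y^+}\ge0.
\]
Now $x-y$ is an integer combination of $a_1,\dots,a_{\iota(x)}$, whose generators have modulus at most $t/\epsilon_{j+1}$. The vector $y-y^+$ is zero or the gradient of an added generator of modulus $G_{y^+}\le t$. This proves the claim. After $J$ rounds we have a $J$-good frame, so that
\begin{equation}\label{eq:final}
G_x\le-\epsilon|s_{\iota(x)}|\qquad\text{for all }x\in X\setminus\{y\}.
\end{equation}

\emph{Step 4: passing from $\tilde b$ to $b$.}
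Compute $\hat s$ for the final frame. One of the $m+1$ intervals $(\tau_0M^l,\tau_0M^{l+1}]$, $0\le l\le m$, contains no $|s_i|$. Let $\tau$ be the left end of the first such interval, and let $k$ be the number of indices with $|s_i|\le\tau$. Note that $2H\tau<\gamma_*$. Define
\[
p_x=\gamma_x+\sum_{i>k}\alpha_i(x)\hat s_i .
\]
We have $p_y=0$. For $x\neq y$ we make three observations.
\begin{itemize}
\item If $i=\iota(x)>k$, then $p_x<0$. Indeed, \eqref{eq:final} and Lemma~\ref{lem:round}(ii) give $\hat G_x\le-\frac34\epsilon|\hat s_i|$. By Lemma~\ref{lem:round}(i), $|p_x-\hat G_x|\le H(1/M+\chi)|\hat s_i|\le\frac14\epsilon|\hat s_i|$.
\item If $\iota(x)\le k$, then $p_x=\gamma_x\le G_x+H\tau<\gamma_*$. Since $\gamma_x\in\Gamma$, we get $p_x\le0$.
\item If $x$ maximizes $\ell_x(b)$, then $p_x=0$. Indeed, $\|x-y\|_1\le2d$ gives $G_x\ge-2d\eta=-\epsilon\tau_0$. By \eqref{eq:final}, $|s_{\iota(x)}|\le\tau_0$, so $\iota(x)\le k$. Then $|\gamma_x|\le\epsilon\tau_0+H\tau<\gamma_*$, so $p_x=\gamma_x=0$.
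\end{itemize}
Let $\sigma$ describe the frame, $\hat s$ and $k$. Put
\[
P_\sigma=\{\alpha(x):p_x=0\},\qquad \nu=\ell_y(b),\qquad r=(g_1(b),\dots,g_k(b),0,\dots,0),
\]
padding all vectors with zeros to length $m$. Then $0\in P_\sigma$ and $\|r\|_\infty\le\tau+2d\eta\le2\tau<1$. If $p_x=0$, then $\gamma_x=0$ and $\alpha(x)$ vanishes after position $k$. So \eqref{eq:expand} gives $\ell_x(b)=\nu+\ip{\alpha(x)}r$. These points include every maximizer at $b$, and hence $F_\theta(b)=\nu+\max_{z\in P_\sigma}\ip zr$. The program is small, and it uses $b$ only in the gates and sums that produce $\nu$ and $r$.

\emph{Step 5: the family is searchable.}
Index the family by the strings $\sigma$ that Step 4 can produce, and fix a bound on the bit length of $w$. All $p_x$ are nonpositive, and they take finitely many values over all $\sigma$. So there is $\zeta>0$ such that, for all $\sigma,w,x$ and all integers $t$ with $|t|\le H\|w\|_\infty+1$,
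\[
p_x+\zeta\big(\ip{\alpha(x)}w-t\big)>0\quad\Longleftrightarrow\quad p_x=0\ \text{ and }\ \ip{\alpha(x)}w>t .
\]
Add $\zeta$ to the dictionary. The left side then has the form of a query, as in Step 2. Binary search on $t$, using Proposition~\ref{prop:search} with $Y=X$, finds a maximizer $x$, and we return $\alpha(x)$.

\emph{Step 6: ReLU networks.}
Let $\mathcal F$ be the finite set consisting of all generators and all nonconstant affine functions of $\tilde b$ that can be test arguments in Steps 2--4. We use $2D+1$ copies of the program, with $\tilde b=b+\xi_l$ in copy $l$, for fixed shifts $\xi_l\in[-\eta,\eta]^D$.

Take any $D+1$ copies and a function $\varphi_l\in\mathcal F$ for each of them. Fix a nontrivial relation $\sum_l\pi_l\nabla\varphi_l=0$. The sum $\sum_l\pi_l\varphi_l(b+\xi_l)$ does not depend on $b$, and it is a nonconstant affine function of the shifts. Choose the shifts so that all these finitely many sums are nonzero. For small enough $\mu$, the $D+1$ numbers $|\varphi_l(b+\xi_l)|$ can then never all be at most $\mu$.

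So for each $b$, at least $D+1$ of the $2D+1$ copies have $|\varphi(\tilde b)|>\mu$ for all $\varphi\in\mathcal F$. Decrease $\mu$ below every positive constant test argument, and apply Lemma~\ref{lem:compile}. In these copies no generator vanishes, and the ReLU network agrees with the program.
\end{proof}

\subsection{Maximization over integer points}

We use the following result \citep[Proposition 1.39]{lll1982}. Given $v\in\mathbb Q^m$ and a rational $0<\varepsilon<1$, one can find in polynomial time $w\in\Z^m$ and an integer $Q$ with $1\le Q\le2^{m(m+1)/4}\varepsilon^{-m}$ and $\|Qv-w\|_\infty\le\varepsilon$.

\begin{proof}[Proof of Proposition~\ref{prop:support}]
Let $H\ge1$ be a short integer that bounds $\|z\|_1$ on all the sets $P_\sigma$. Put $Q_*=2^{m^2}(8H)^m$, $h=1/(8HQ_*)$ and $R=4m^2$. Fix a \emph{seed} $(j_1,\dots,j_m)\in\{0,\dots,R-1\}^m$.

\emph{Step 1: decomposing $r$.}
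Let $r_0=r$. If $r_{t-1}=0$ we stop. Otherwise stage $t$ puts $\lambda=\|r_{t-1}\|_\infty$ and rounds each coordinate of $r_{t-1}/\lambda$ to the grid $h(\Z+j_t/R)$ by binary search, with error at most $h$. Applying the result above with $\varepsilon=1/(8H)$ gives $Q_t\le Q_*$ and $w_t\in\Z^m$ such that
\begin{equation}\label{eq:lll}
r_t:=Q_tr_{t-1}-\lambda w_t\quad\text{satisfies}\quad\|r_t\|_\infty\le\frac{\lambda}{4H}.
\end{equation}
In particular $\|w_t\|_\infty\le Q_*$. If a coordinate of $r_{t-1}$ is $0$ or $\pm\lambda$, the same coordinate of $r_t/\lambda$ is an integer, and hence is zero. So the support shrinks at each stage, and $r_T=0$ for some $T\le m$.

Let $P^0=P_\sigma$, and let $P^t$ be the set of maximizers of $\ip\cdot{w_t}$ on $P^{t-1}$. Let $Z_t$ be the lattice of integer vectors orthogonal to $w_1,\dots,w_t$. It contains all differences of points of $P^t$, and
\begin{equation}\label{eq:prop}
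\ip z{r_t}=Q_1\cdots Q_t\,\ip zr\qquad\text{for }z\in Z_t .
\end{equation}
If $z\in P^t$ and $z'\in P^{t-1}\setminus P^t$, then $\ip{z-z'}{w_t}\ge1$. By \eqref{eq:lll}, $Q_t\ip{z-z'}{r_{t-1}}\ge\lambda/2$, so $\ip{z-z'}r>0$ by \eqref{eq:prop}. Hence $P^T$ contains every maximizer of $\ip\cdot r$. By \eqref{eq:prop} this function is constant on $P^T$, so every point of $P^T$ is a maximizer.

\emph{Step 2: recovering the value.}
Let $z_0=0$. Find $z_t\in P^t$ by searching with the short objective $\sum_{i\le t}(4HQ_*)^{t-i}w_i$, which orders $P_\sigma$ lexicographically by $w_1,\dots,w_t$.

The Hermite normal form gives a basis of $\Z^m$ that extends a basis of $Z_t$. From it we compute an integer matrix $\Pi_t$ that maps $\Z^m$ onto $Z_t$ and fixes $Z_t$ pointwise. Put $\Pi_0=I$, $u_0=r$ and $u_t=\Pi_t^\top u_{t-1}$. Since $\Pi_{t-1}\Pi_t=\Pi_t$, equation \eqref{eq:prop} gives
\[
u_t=\Pi_t^\top r=\Pi_t^\top r_t/(Q_1\cdots Q_t).
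\]
Thus $\|u_t\|_\infty\le2^{\poly}\|r_t\|_\infty$, and $\ip z{u_t}=\ip zr$ for $z\in Z_t$. As $z_t-z_{t-1}\in Z_{t-1}$,
\begin{equation}\label{eq:telescope}
\max_{z\in P_\sigma}\ip zr=\ip{z_T}r=\sum_{t=1}^T\ip{z_t-z_{t-1}}{u_{t-1}} .
\end{equation}

\emph{Step 3: a network for one seed.}
After division by $\lambda$, stage $t$ is a small program. Its inputs are the bounded vectors $r_{t-1}/\lambda$ and $u_{t-1}/\lambda$, and the bits of $\sigma,w_1,\dots,w_{t-1},z_{t-1}$. Its outputs are $r_t/\lambda$, $u_t/\lambda$, the $t$th term of \eqref{eq:telescope} divided by $\lambda$, and the updated bits. The only tests that involve real inputs are the comparisons with grid points. Apply Lemma~\ref{lem:compile}, giving those tests the margin $h/R$ and the others a harmless margin.

In the resulting network, replace every bias $c$ by $c\lambda$, where $\lambda=\|r_{t-1}\|_\infty$ is computed by ReLU units. Since ReLU is positively homogeneous, the new network maps $\lambda$ times the old inputs to $\lambda$ times the old outputs. So no division is needed. It does need each input bit multiplied by $\lambda$. The previous stage supplies that bit multiplied by some $\lambda'\ge\lambda$, where $\lambda'=1$ at the start, and we take the minimum with $\lambda$.

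Connect $m$ such stages and add their terms. Once $r_t=0$, we also have $u_t=0$, and all later stages have zero inputs and outputs. The network therefore computes \eqref{eq:telescope}, unless in some stage of Step 1 a coordinate of $r_{t-1}/\lambda$ lies in $h(\Z+j_t/R)+(0,h/R)$. In that event call the seed \emph{bad} for $r$.

\emph{Step 4: removing the seed.}
Given $r$ and $j_1,\dots,j_{t-1}$, each coordinate rules out at most one value of $j_t$. So a uniformly random seed is bad with probability at most $m^2/R=1/4$.

For a fixed seed, we can decide whether it is bad with $\poly$ adaptive sign tests of linear forms in $r$. Indeed, once the earlier comparisons are fixed, including those that find a largest coordinate, $r_{t-1}$ and $\lambda$ are linear in $r$. Over all seeds and all branches there are $n=2^{\poly}$ such forms. They have at most $(2n+1)^m=2^{\poly}$ sign patterns on $\R^m$.

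For each pattern, Hoeffding's inequality bounds by $e^{-n'/8}$ the probability that at least half of $n'$ independent seeds are bad. Hence, for some odd $n'\le\poly$, there is a list of seeds of which a majority are not bad, for every $r$. The median of their networks is the required small network.
\end{proof}

\subsection{The FGNN and its optimality}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Fix $\Lambda>\max\theta-\min\theta$, and let $\mathcal B=[-\Lambda,0]^D$. Follow each network of Proposition~\ref{prop:locate} by the network of Proposition~\ref{prop:support}, and add $\nu$. For every $b\in\mathcal B$, a majority of the results equal $F_\theta(b)$, and so does their median.

For a general $b$, subtract from each of its $d$ blocks the largest entry of that block. This lowers $F_\theta$ by the sum of those entries, which we add back at the end. Then raise all entries below $-\Lambda$ to $-\Lambda$. No maximizer uses such an entry, before or after the change, because switching to a zero entry of the same block would increase the score. So the value is unchanged, and the new input lies in $\mathcal B$.
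\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Pad tables of lower order with dummy variables, which do not affect the table and have zero messages.

(a) Combine the $T$ tables into one table $\Theta$ of order $d'$, whose extra variables spell the index of a table. Unused indices repeat the first table. Fix $\Lambda>\max\Theta-\min\Theta$. If an input block of $F_\Theta$ is $0$ at state $a$ and $-\Lambda$ elsewhere, every maximizer uses $a$. We say that the block is \emph{clamped} to $a$. Then $m_{c\to i}(a)$ is the value of $F_\Theta$ with the index blocks clamped to the table of $c$, the block of $i$ clamped to $a$, and the other blocks equal to the $n_{j\to c}$. So $dq$ copies of the network of Theorem~\ref{thm:factor} compute all the messages leaving $c$.

Following \citep{zhang2019}, we pass data through the max aggregation by placing nonnegative vectors in disjoint slots, with zeros elsewhere. A signed vector is stored as its positive and negative parts. The feature $\mathbf f_i$ holds $\theta_i$ and $\Delta$ slots for the $m_{c\to i}$. The feature $\mathbf g_c$ holds the clamped index blocks and $d$ slots for the $n_{i\to c}$. All slots start at zero. The edge feature $\mathbf t_{ci}$ is the one-hot encoding of the pair formed by the slot of $i$ at $c$ and the slot of $c$ at $i$.

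In the VF module, $\Mcal$ computes $b_i$ and then $b_i-\kappa m_{c\to i}$ for all $\Delta$ slots, using $O(\Delta q)$ neurons. The matrix $\Qcal(\mathbf t_{ci})$ selects the vector meant for $c$ and puts it in the slot of $i$. In the FV module, $\Mcal$ computes all the messages leaving $c$. The matrix $\Qcal(\mathbf t_{ci})$ selects the one meant for $i$ and puts it in the slot of $c$. The index blocks and $\theta_i$ are copied along every edge at their own node, so the maximum preserves them. One layer thus performs \eqref{eq:bp}, and $b_i$ is a linear function of $\mathbf f_i$.

(b) For each factor $c$, take the network from (a), with $T=1$, that computes the messages leaving $c$. Pad these networks to a common width and depth that depend only on $d$ and $q$. Append the weight matrices and biases of the network of $c$ to every $\mathbf t_{ci}$.

The first VF module of the block gathers the $n_{i\to c}$ as in (a). Each later VF module evaluates one layer of the network of $c$. Its $\Mcal$ applies ReLU to $\mathbf g_c$ and appends a constant $1$, and its $\Qcal$ reads the next affine map from $\mathbf t_{ci}$. The first of these ReLUs changes nothing, because the slots are nonnegative. All edges of $c$ produce the same vector, so the maximum returns that vector. The FV modules copy $\mathbf f_i$, except for the last one, which routes the messages as in (a). There are $\poly$ modules, each of size $q^{d/2+O(\sqrt d)}+O(\Delta q)$.
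\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\Lambda$ be an integer above $\max\theta-\min\theta$. For each assignment $x$, consider the input in which $\theta_i$ is $0$ at $x_i$ and $-\Lambda$ elsewhere. After one iteration, $b_1(x_1)=\theta(x)$. So the outputs on these $N$ inputs recover $\theta$.

(a) Fix $\Lambda$ and an architecture of size $S$, including the order in which its modules are applied. Treat all its real data as free parameters. The networks $\Mcal$ have at most $S^2$ weights and biases in total, and so does the final layer. The matrices $\Qcal(\mathbf t_{ci})$ on the $d$ edges have at most $dS^2$ entries, and the factor feature has at most $S$. The $N$ outputs above are a locally Lipschitz function of these at most $(d+3)S^2$ parameters. If $(d+3)S^2<N$, the image of this function has measure zero in $\R^N$. There are only countably many choices of $\Lambda$ and of the architecture.

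(b) Take $\Lambda=2$. The $N$ outputs are a locally Lipschitz function of the factor feature alone, and its image contains $[0,1]^N$. So the feature has dimension at least $N$.

(c) The tables with such a decomposition form the image of a Lipschitz map on $\R^{Rdq}$. This image has measure zero when $Rdq<N$.
\end{proof}

\end{document}
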